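\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ex}{\mathrm e}
\newcommand{\rmd}{\mathrm d}
\newcommand{\DA}{\mathrm D(A)}
\newcommand{\Arc}{A_{\rm rc}}
\newcommand{\Crc}{C_{\rm rc}}
\newcommand{\bfx}{\mathbf x}
\newcommand{\bfu}{\mathbf u}
\newcommand{\clK}{\mathcal K}
\newcommand{\clD}{\mathcal D}
\newcommand{\fka}{\mathfrak a}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Stabilizability with logarithmically many switches]{Stabilizability of parabolic equations by point actuators with logarithmically many switches}
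\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The number of switches needed to stabilize a nonautonomous parabolic equation by finitely many Dirac delta actuators, one of them active at a time, is studied. The known construction switches at a constant average rate. It is proven that $O(\log t)$ switches up to time $t$ suffice. Namely, if the actuators, used simultaneously, stabilize the equation at some exponential rate uniformly in the initial time, then every smaller rate is attained by an open-loop control whose switching times grow geometrically. The logarithmic order is then shown to be optimal on boxes and tori of dimension two and three. For every finite set of actuators (within a fixed interior region, in the case of a box), an equation is constructed whose state, if it starts off a hyperplane, can be kept bounded only by switching at least a positive multiple of $\log t$ times. The reaction-convection operator of this equation obeys a bound independent of the actuators. Hence the obstruction persists for sets of actuators that stabilize all equations within that bound.
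\end{abstract}

\maketitle

\section{Introduction}
We ask how often a stabilizing switching control has to switch. The systems under consideration are
\begin{equation}\label{sys}
\tfrac{\partial}{\partial t}y-\Delta y+a(t,x)y+b(t,x)\cdot\nabla y=u(t)\delta_{c(t)},\qquad y(0)=y_0,
\end{equation}
where the diffusion coefficient has been normalized by rescaling time. The spatial domain $\Omega$ has dimension $d\in\{1,2,3\}$. It is either a bounded convex polygonal/polyhedral domain, with homogeneous Dirichlet or Neumann boundary conditions (bcs), or a torus $\prod_{i=1}^d\R/L_i\Z$, in which case we speak of periodic bcs. The control consists of a scalar input $u$ and of a piecewise constant path $c$ with values in a finite set $\bfx=\{x^1,\dots,x^M\}\subset\Omega$. The quantity of interest is
\[
N_c(t)\coloneqq\text{the number of jumps of $c$ in $(0,t]$}.
\]

We set $H=L^2(\Omega)$, with $V=W^{1,2}_0(\Omega)$ for Dirichlet bcs and $V=W^{1,2}(\Omega)$ otherwise. Throughout, the coefficients satisfy
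\begin{equation}\label{ab}
a\in L^\infty(\R_+,\mathcal C^1(\overline\Omega)),\qquad b\in L^\infty(\R_+,\mathcal C^2(\overline\Omega))^d,\qquad b\cdot\mathbf n=0\ \text{ for Neumann bcs},
\end{equation}
where $\mathbf n$ is the outward normal. In this setting Azmi, Kunisch, and Rodrigues \cite{AKR24} showed that, for each $\mu>0$ and a suitable set $\bfx$, one can find $u\in L^2(\R_+)$ and $c$ such that
\begin{equation}\label{goal}
|y(t)|_{V'}\le C\ex^{-\mu t}|y_0|_{V'},\qquad t\ge0.
\end{equation}
Their path visits all actuators within each interval of a fixed length, so that $N_c(t)$ grows linearly. We show that logarithmic growth is enough, and that in general nothing slower is.

\subsection{Main results}
We say that $\bfx$ is \emph{$\overline\mu$-stabilizing} for $(a,b)$ if the rate $\overline\mu$ can be achieved without the switching constraint, uniformly in the initial time. That is, there is $C_0\ge1$ such that, for all $s\ge0$ and $y(s)\in V'$, some forcing $\sum_j\bfu_j(t)\delta_{x^j}$ gives
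\begin{equation}\label{stab}
|y(t)|_{V'}\le C_0\ex^{-\overline\mu(t-s)}|y(s)|_{V'}\quad(t\ge s),\qquad |\bfu|_{L^2((s,\infty),\R^M)}\le C_0|y(s)|_{V'}.
\end{equation}
The sets used in \cite{AKR24} have this property for some $\overline\mu>\mu$; see \cite[Thm.~3.1]{KRW24} and \cite[Sect.~4.2]{AKR24}. Thus the first theorem requires no additional actuators.

\begin{theorem}\label{T:upper}
Let $(a,b)$ satisfy \eqref{ab}, let $\bfx$ be $\overline\mu$-stabilizing for $(a,b)$, and let $0<\mu<\overline\mu$. Then there exist $q>1$, times $0=t_0<t_1<\cdots$ with
\[
t_{i+1}\ge q\,t_i,
\]
a path $c$ with values in $\bfx$ which is constant on each $[t_i,t_{i+1})$, and a bounded linear mapping $y_0\mapsto u$ from $V'$ into $L^2(\R_+)$, such that the solutions of \eqref{sys} satisfy \eqref{goal} with $C$ independent of $y_0$. In particular, $N_c(t)=O(\log t)$. For given $\Omega$ and bcs, the ratio $q$ depends only on $\mu$, $\overline\mu$, and an upper bound for $|a\mathbf1+b\cdot\nabla|_{L^\infty(\R_+,\mathcal L(H,V'))}$.
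\end{theorem}

To state the lower bound, let $\clK_R$ be the set of pairs $(a,b)$ satisfying \eqref{ab} and
\begin{equation}\label{class}
|b|\le R,\qquad|a-\nabla\cdot b|\le R\varrho,\qquad
\varrho(x)\coloneqq\begin{cases}1+\dist(x,\partial\Omega)^{-1},&\text{for Dirichlet bcs},\\1,&\text{otherwise}.\end{cases}
\end{equation}
The adjoint of $a\mathbf1+b\cdot\nabla$ is $(a-\nabla\cdot b)\mathbf1-b\cdot\nabla$. Hence, by Hardy's inequality in the Dirichlet case, $|a\mathbf1+b\cdot\nabla|_{\mathcal L(H,V')}\le C_\Omega R$ on $\clK_R$. This is the norm that determines the number of actuators in \cite{AKR24}.

\begin{theorem}\label{T:lower}
Let $d\in\{2,3\}$. Let either $\Omega$ be a torus and $\omega=\Omega$, or let $\Omega=\prod_{i=1}^d(0,L_i)$, with Dirichlet or Neumann bcs, and let $\omega$ be a nonempty open set with $\overline\omega\subset\Omega$. There exists $R=R(\Omega,\omega)$ such that, for every finite nonempty set $\bfx\subset\omega$, there are $(a,b)\in\clK_R$, $\psi\in V\setminus\{0\}$, and $Q>1$ with the following property.

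Let $\langle y_0,\psi\rangle_{V',V}\ne0$, let $u\in L^2_{\rm loc}([0,\infty))$, and let $c$ be a piecewise constant path in $\bfx$. If the solution of \eqref{sys} satisfies $\sup_{t\ge0}\ex^{-t/2}|y(t)|_{V'}<\infty$, then $c$ has a jump in $[t,Qt]$ for every sufficiently large $t$. In particular,
\[
\liminf_{t\to\infty}\frac{N_c(t)}{\log t}\ge\frac1{\log Q}>0.
\]
\end{theorem}

It is essential that $R$ is fixed before $\bfx$. Because of this, the theorem applies to sets which are rich enough to stabilize the whole class $\clK_R$.

\begin{corollary}\label{C:sharp}
Let $\Omega$, $\omega$, $R$ be as in Theorem~\ref{T:lower}, and let $0<\mu<\overline\mu$. There exist finite sets $\bfx\subset\omega$ which are $\overline\mu$-stabilizing for all $(a,b)\in\clK_R$. For each such set, every equation in $\clK_R$ admits controls achieving \eqref{goal} with $N_c(t)=O(\log t)$. For some equation in $\clK_R$ and all $y_0$ off a closed hyperplane, no control with $N_c(t)=o(\log t)$ keeps the state bounded.
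\end{corollary}

\begin{remark}
Theorem~\ref{T:upper} reduces the norm of the state by a factor $\epsilon$ with $O(\log\log\epsilon^{-1})$ switches, in place of order $\log\epsilon^{-1}$. As in \cite{AKR24}, the control is open-loop and uses future values of the coefficients. In Theorem~\ref{T:lower} the control may use $y_0$ and the entire future of $(a,b)$, and the size of $u$ is not restricted. The two results match in the order of $N_c$, not in its constant: $Q$ depends on $\bfx$, as do the norms of the constructed coefficients in \eqref{ab}.
\end{remark}

\subsection{Approach}
For Theorem~\ref{T:upper} we divide a long time window into $m$ equal slots and assign actuators to slots greedily. Each assignment multiplies a Gramian determinant by a factor exponential in the length of the window. Parabolic volume contraction bounds the same determinant by another such exponential. Therefore $m$ does not depend on the length of the window, and the windows can grow geometrically.

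For Theorem~\ref{T:lower} we first produce a solution $p_\infty$ of the adjoint equation which vanishes at all actuators. It corresponds to a mode which no control can reach. For each single actuator we then produce a second adjoint solution which vanishes there. It is close to $p_\infty$ at the beginning of a time window, and corresponds to an unstable mode at its end. A control which stays at that actuator cannot prevent the transfer from the first mode to the second. The frequency of $p_\infty$ grows with the density of $\bfx$, and the main work is to connect the two modes with coefficients bounded independently of this frequency.

\subsection{Related literature}
Stabilizability by simultaneously acting Diracs is due to Kunisch, Rodrigues, and Walter \cite{KRW24}. The passage to switching controls in \cite{AKR24}, which is the closest earlier work, relies on rapid cycling and follows \cite{AKR21}. Null controllability with switching controls is studied in \cite{Zua11,CES21}, where analyticity in time is a main tool. For finite-dimensional systems, sparse and greedy actuator schedules are constructed in \cite{SOJ,BJT}. We are not aware of an earlier sublinear upper bound, or of an unbounded lower bound, for $N_c(t)$ in the class \eqref{ab}.

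Several ingredients are borrowed. The duality between stabilizability and weak observability is standard; see \cite{TWX20}. So is volume contraction \cite[Ch.~V]{Tem97}. Counting informative samples by the growth of a determinant is familiar from linear bandit theory \cite{APS11}. Alternating stable and unstable phases of geometrically growing length goes back to Perron \cite{Per30}.

Moving a solution to ever higher frequencies by bounded lower order terms goes back to Meshkov \cite{Mes92}. Rowan \cite{Row25} achieved this on the two-dimensional torus with a bounded incompressible flow, and we adopt his alternation between two directions of the wave vector. Here the transfer must in addition preserve a second solution, keep a prescribed zero, and respect the bcs. We obtain this by correcting an approximate solution through an equation which is strongly damped outside a thin set. The role of thinness is akin to that of the small Poincar\'e constant in \cite{LMNN}.

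\subsection{Notation}
We write $\R_+=(0,\infty)$, $|\cdot|_X$ for the norm of a space $X$, and $\langle\cdot,\cdot\rangle$ for duality pairings. The bounded linear mappings from $X$ into $Y$ form $\mathcal L(X,Y)$. For an interval $I$, we put $W(I,X,Y)\coloneqq\{f\in L^2(I,X)\mid\dot f\in L^2(I,Y)\}$. The Lebesgue measure of a set $S$ is $|S|$, and $\partial_i\coloneqq\partial/\partial x_i$. The value of $C$ may change from line to line.

\subsection{Contents}
The upper bound holds for abstract parabolic-like equations. The assumptions are listed in Section~\ref{S:assum} and the abstract result is proven in Section~\ref{S:slow}. Section~\ref{S:upper} deduces Theorem~\ref{T:upper}. Theorem~\ref{T:lower} and Corollary~\ref{C:sharp} are proven in Section~\ref{S:lower}. Section~\ref{S:final} discusses what remains open.

\section{Assumptions}\label{S:assum}
Let $V\subset H=H'$ be real, separable, infinite-dimensional Hilbert spaces. We consider
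\begin{equation}\label{abs}
\dot y+Ay+\Arc(t)y=f.
\end{equation}
The first two assumptions describe the framework of \cite[Sect.~2]{AKR24}.

\begin{assumption}\label{A:A}
The inclusion $V\subset H$ is dense and compact, and $A\in\mathcal L(V,V')$ is given by $\langle Ay,z\rangle=(y,z)_V$.
\end{assumption}

We endow $\DA$ with the norm $|A\cdot|_H$. The eigenvalues $0<\alpha_1\le\alpha_2\le\cdots$ of $A$ tend to infinity, and so do their means $\overline\alpha_n\coloneqq\frac1n(\alpha_1+\dots+\alpha_n)$.

\begin{assumption}\label{A:rc}
The norm $\Crc\coloneqq|\Arc|_{L^\infty(\R_+,\mathcal L(H,V'))}$ is finite.
\end{assumption}

\begin{assumption}\label{A:stab}
There are $\Phi_1,\dots,\Phi_M\in\DA'$, $\overline\mu>0$, and $C_0\ge1$ such that, for all $s\ge0$ and $y(s)\in V'$, the inequalities \eqref{stab} hold for \eqref{abs} with some forcing $f=\sum_j\bfu_j\Phi_j$.
\end{assumption}

We fix a number $\gamma\ge\overline\mu+\frac12\Crc^2$ and write $\|\Phi\|\coloneqq\max_j|\Phi_j|_{\DA'}$.

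\section{Stabilizability with geometrically growing switching times}\label{S:slow}

\subsection{Auxiliary results}\label{sS:aux}
In this subsection only Assumptions~\ref{A:A} and~\ref{A:rc} are used. Let $I=(s,t)$. By the usual Galerkin argument, \eqref{abs} has a unique solution $y\in W(I,H,\DA')$ for given $y(s)\in V'$ and $f\in L^2(I,\DA')$. Likewise, the adjoint equation
\begin{equation}\label{adj}
-\dot p+Ap+\Arc^*p=0
\end{equation}
has a unique solution $p\in W(I,\DA,H)$ for given $p(t)\in V$. They are related by
\begin{equation}\label{dual}
\langle y(t),p(t)\rangle=\langle y(s),p(s)\rangle+\int_s^t\langle f,p\rangle.
\end{equation}
Young's inequality gives
\begin{equation}\label{young}
-2(Ah+\Arc^*h,Ah)_H\le2\gamma|h|_V^2-|Ah|_H^2,\qquad h\in\DA.
\end{equation}
Testing \eqref{adj} with $2Ap$, and afterwards using \eqref{dual}, we obtain
\begin{align}
\max\{|p(s)|_V,\,|p|_{L^2(I,\DA)}\}&\le\ex^{\gamma(t-s)}|p(t)|_V,\label{estp}\\
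|y(t)|_{V'}&\le\ex^{\gamma(t-s)}\bigl(|y(s)|_{V'}+|f|_{L^2(I,\DA')}\bigr).\label{esty}
\end{align}

\begin{lemma}\label{L:volume}
Every $n$-dimensional subspace of $V$ contains a final state $p(t)\ne0$ for which
\[
|p(s)|_V^2\le\ex^{(2\gamma-\overline\alpha_n)(t-s)}|p(t)|_V^2.
\]
\end{lemma}

\begin{proof}
Let $p_1,\dots,p_n$ be the solutions issuing from an orthonormal basis of the subspace, and let $G\coloneqq\det[(p_i,p_j)_V]$. If $G$ vanishes somewhere in $[s,t]$, a nontrivial combination vanishes at $s$ and we are done. Otherwise, at almost every time $r$, let $h_1,\dots,h_n\in\DA$ be a $V$-orthonormal basis of the span of the $p_i(r)$. By Jacobi's formula, \eqref{young}, and the variational characterization of $\alpha_1+\dots+\alpha_n$,
\[
-\tfrac{\rmd}{\rmd r}\log G=-2\sum_{i=1}^n(Ah_i+\Arc^*h_i,Ah_i)_H\le n(2\gamma-\overline\alpha_n).
\]
Since $G(t)=1$, and the least eigenvalue of the Gram matrix at $s$ is at most $G(s)^{1/n}$, the result follows.
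\end{proof}

\begin{lemma}\label{L:duality}
Let $B\in L^\infty(I,\mathcal L(\R^n,\DA'))$ and $\theta,\mathfrak K>0$. Suppose that all solutions of \eqref{adj} satisfy
\[
|p(s)|_V^2\le\theta^2|p(t)|_V^2+\mathfrak K^2|B^*p|^2_{L^2(I,\R^n)}.
\]
Then there is a linear mapping $y(s)\mapsto u\in L^2(I,\R^n)$, of norm at most $\mathfrak K$, such that the solution of \eqref{abs} with $f=Bu$ satisfies $|y(t)|_{V'}\le\theta|y(s)|_{V'}$.
\end{lemma}

\begin{proof}
The functional $(\theta p(t),\mathfrak KB^*p)\mapsto\langle y(s),p(s)\rangle$ has norm at most $|y(s)|_{V'}$ on a subspace of $V\times L^2(I,\R^n)$. Extend it by continuity, and by zero on the orthogonal complement. It is then represented by a pair $(h,v)\in V'\times L^2(I,\R^n)$ depending linearly on $y(s)$. For $u=-\mathfrak Kv$, identity \eqref{dual} gives $y(t)=\theta h$.
\end{proof}

\subsection{Norm squeezing with a bounded number of switches}
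The point of the next result is that $m$ does not depend on $T$.

\begin{proposition}\label{P:window}
Let Assumptions~\ref{A:A}--\ref{A:stab} hold and let $0<\mu_1<\overline\mu$. There exist an integer $m$, depending only on $(A,\gamma,\mu_1,\overline\mu)$, and $T_0>0$ with the following property. For $s\ge0$ and $T\ge T_0$, divide $(s,s+T)$ into $m$ slots of equal length. Then there are a function $\Phi(t)\in\{\Phi_1,\dots,\Phi_M\}$, constant on each slot, and a linear mapping $y(s)\mapsto u$, such that the solution of \eqref{abs} with $f=u\Phi$ satisfies
\[
|y(s+T)|_{V'}\le\ex^{-\mu_1T}|y(s)|_{V'},\qquad|u|_{L^2(s,s+T)}\le\ex^{3\gamma T}|y(s)|_{V'}.
\]
\end{proposition}

\begin{proof}
Set $\mu_2\coloneqq\frac12(\mu_1+\overline\mu)$ and $\sigma\coloneqq\frac{\mu_2-\mu_1}{6\gamma}\in(0,1)$. Choose positive integers $n$ and $m$ with
\[
\sigma\overline\alpha_n\ge13\gamma,\qquad\sigma m\ge13n.
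\]
Write $\ell\coloneqq T/m$, and take $T_0$ so large that, for $T\ge T_0$,
\begin{equation}\label{T0}
2C_0\le\ex^{(\overline\mu-\mu_2)\ell},\qquad\max\{2C_0M^{1/2},\,m\|\Phi\|^2\}\le\ex^{\gamma T}.
\end{equation}
Let $\theta\coloneqq\ex^{-\mu_1T}$ and $s'\coloneqq s+(1-\sigma)T$. Denote by $p_\varphi$ the solution of \eqref{adj} with $p_\varphi(s+T)=\varphi$.

We select successively vectors $v_1,v_2,\ldots\in V$ of the form
\begin{equation}\label{vi}
(v_i,\varphi)_V=\ex^{3\gamma T}\int_{I_i}g_i(t)\langle\Phi_{j_i},p_\varphi(t)\rangle\,\rmd t,\qquad|g_i|_{L^2(I_i)}=1,
\end{equation}
where the $I_i$ are distinct slots contained in $(s,s')$. After $k\ge0$ selections, let $G_k\coloneqq\theta^2\mathbf1+\sum_{i\le k}v_i\otimes v_i\in\mathcal L(V,V)$. The operator $\theta^{-2}G_k$ is a finite-rank perturbation of the identity; let $d_k$ be its determinant. We stop as soon as
\begin{equation}\label{stop}
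|p_\varphi(s)|_V^2\le(G_k\varphi,\varphi)_V\qquad\text{for all }\varphi\in V.
\end{equation}

\emph{Step 1: if $k\le13n$ and \eqref{stop} fails, then $v_{k+1}$ can be selected with $d_{k+1}\ge\ex^{2\gamma T}d_k$.}
Let $\varphi$ violate \eqref{stop} and put $p=p_\varphi$. Then $|p(s)|_V>\theta|\varphi|_V$. Call a slot $(r,r+\ell)$ \emph{slow} if $|p(r)|_V\ge\ex^{-\mu_2\ell}|p(r+\ell)|_V$. If there are $m'$ slow slots, then \eqref{estp} gives
\[
-\mu_1m<\gamma m'-\mu_2(m-m'),\qquad\text{hence}\qquad m'>3\sigma m.
\]
At most $\sigma m+1$ slots end after $s'$, and at most $13n\le\sigma m$ slots have been used. So there is an unused slow slot $I_{k+1}=(r,r+\ell)\subset(s,s')$.

Assumption~\ref{A:stab} and \eqref{dual} imply
\begin{equation}\label{weakobs}
|p(r)|_V\le C_0\ex^{-\overline\mu\ell}|p(r+\ell)|_V+C_0\Bigl(\sum_{j=1}^M|\langle\Phi_j,p\rangle|^2_{L^2(r,r+\ell)}\Bigr)^{1/2}.
\end{equation}
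By slowness and \eqref{T0}, the first term on the right is at most $\frac12|p(r)|_V$. Also $|p(r)|_V\ge\ex^{-\gamma T}|p(s)|_V$. Hence some index $j=j_{k+1}$ satisfies $|\langle\Phi_j,p\rangle|_{L^2(I_{k+1})}\ge\ex^{-2\gamma T}|p(s)|_V$. With $g_{k+1}$ proportional to $\langle\Phi_j,p\rangle$ we find
\[
(v_{k+1},\varphi)_V^2\ge\ex^{2\gamma T}|p(s)|_V^2>\ex^{2\gamma T}(G_k\varphi,\varphi)_V.
\]
The Cauchy--Schwarz inequality now gives $d_{k+1}/d_k=1+(G_k^{-1}v_{k+1},v_{k+1})_V\ge\ex^{2\gamma T}$.

\emph{Step 2: at most $13n$ such selections are possible.}
Let $F\coloneqq\theta^{-2}G_k-\mathbf1$, a nonnegative operator of rank at most $k\le m$. By \eqref{vi}, \eqref{estp}, and \eqref{T0},
\[
(F\varphi,\varphi)_V\le m\|\Phi\|^2\ex^{10\gamma T}|p_\varphi(s')|_V^2\le\ex^{11\gamma T}|p_\varphi(s')|_V^2.
\]
Thus all eigenvalues of $F$ are at most $\ex^{13\gamma T}$. By Lemma~\ref{L:volume} on $(s',s+T)$ and the max-min principle, the $n$th largest is at most $\ex^{(13\gamma-\sigma\overline\alpha_n)T}\le1$. Since $2\le\ex^{\gamma T}$,
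\[
\ex^{2k\gamma T}\le d_k\le2^k\ex^{13n\gamma T}\le\ex^{(k+13n)\gamma T},
\]
that is, $k\le13n$.

Consequently \eqref{stop} holds for some $k$. Set $\Phi(t)=\Phi_{j_i}$ on $I_i$, and $\Phi(t)=\Phi_1$ on the unused slots. Then \eqref{vi} and \eqref{stop} yield
\[
|p_\varphi(s)|_V^2\le\theta^2|\varphi|_V^2+\ex^{6\gamma T}|\langle\Phi,p_\varphi\rangle|^2_{L^2(s,s+T)},
\]
and Lemma~\ref{L:duality} finishes the proof.
\end{proof}

\subsection{Concatenation over growing windows}

\begin{theorem}\label{T:abstract}
Let Assumptions~\ref{A:A}--\ref{A:stab} hold and let $0<\mu<\overline\mu$. There exist $q=q(A,\gamma,\mu,\overline\mu)>1$, times $0=t_0<t_1<\cdots$ with $t_{i+1}\ge qt_i$, a function $\Phi(t)\in\{\Phi_1,\dots,\Phi_M\}$ constant on each $[t_i,t_{i+1})$, and a bounded linear mapping $y_0\mapsto u\in L^2(\R_+)$, such that the solution of \eqref{abs} with $f=u\Phi$ and $y(0)=y_0$ satisfies \eqref{goal}.
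\end{theorem}

\begin{proof}
Apply Proposition~\ref{P:window} with $\mu_1\coloneqq\frac12(\mu+\overline\mu)$, and define $\varepsilon>0$ by $\mu_1-4\gamma\varepsilon=(1+\varepsilon)\mu$. Let $s_k\coloneqq(1+\varepsilon)^kT_0/\varepsilon$. On $[0,s_0)$ take $u=0$ and $\Phi=\Phi_1$. On each window $(s_k,s_{k+1})$, of length $\varepsilon s_k\ge T_0$, use the control of the proposition. Then $|y(s_k)|_{V'}\le C\ex^{-\mu_1s_k}|y_0|_{V'}$. For $t\in[s_k,s_{k+1}]$, estimate \eqref{esty} gives
\[
|y(t)|_{V'}+|u|_{L^2(s_k,s_{k+1})}\le C\ex^{(4\gamma\varepsilon-\mu_1)s_k}|y_0|_{V'}=C\ex^{-\mu s_{k+1}}|y_0|_{V'}.
\]
This proves \eqref{goal} and the bound on $u$. Let $t_1=s_0<t_2<\cdots$ be the endpoints of all slots. A slot in the $k$th window has length $\varepsilon s_k/m$ and begins before $(1+\varepsilon)s_k$. So we can take $q=1+\frac{\varepsilon}{m(1+\varepsilon)}$.
\end{proof}

\section{Proof of Theorem~\ref{T:upper}}\label{S:upper}

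\subsection{Satisfiability of the assumptions}
Take $A=-\Delta+\mathbf1$ with the given bcs, $\Arc=(a-1)\mathbf1+b\cdot\nabla$, and $\Phi_j=\delta_{x^j}$. Assumptions~\ref{A:A} and~\ref{A:rc} hold by Rellich's theorem and \eqref{ab}. We have $\Phi_j\in\DA'$ because $\DA\subset W^{2,2}(\Omega)\subset\mathcal C(\overline\Omega)$. Assumption~\ref{A:stab} says that $\bfx$ is $\overline\mu$-stabilizing. Hence Theorem~\ref{T:upper} follows from Theorem~\ref{T:abstract}.\qed

For later use we record that \eqref{adj} now reads
\begin{equation}\label{adjc}
-\tfrac{\partial}{\partial t}p=\Delta p+b\cdot\nabla p-(a-\nabla\cdot b)p.
\end{equation}

\subsection{Stabilizing sets in a given region}
Corollary~\ref{C:sharp} needs stabilizing sets inside $\omega$. The following variant of the result of \cite{KRW24} is a routine compactness argument.

\begin{lemma}\label{L:sets}
Let $\omega\subseteq\Omega$ be nonempty and open, and let $R,\overline\mu>0$. Some finite set $\bfx\subset\omega$ is $\overline\mu$-stabilizing for all $(a,b)\in\clK_R$.
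\end{lemma}

\begin{proof}
Let $(x^j)_{j\ge1}$ be a dense sequence of distinct points in $\omega$. We claim that, for some $M$, all solutions of \eqref{adjc} with $(a,b)\in\clK_R$ satisfy
\[
|p(0)|_V^2\le\ex^{-2\overline\mu}|p(1)|_V^2+M\sum_{j=1}^M|p(\cdot,x^j)|^2_{L^2(0,1)}.
\]
Otherwise there are counterexamples $p_M$ with $|p_M(0)|_V=1$. They are bounded in $W((0,1),\DA,H)$. A subsequence converges to some $p$, weakly in this space and strongly in $L^2((0,1),V)$. By \eqref{estp}, the norms $|p_M(t)|_V$ are bounded away from zero, so $p\ne0$. On the other hand $p(\cdot,x^j)=0$ for all $j$, so $p=0$ in $(0,1)\times\omega$. Moreover, the inequality
\[
|\tfrac{\partial}{\partial t}p+\Delta p|\le R(|\nabla p|+\varrho|p|)
\]
passes to the limit. Thus $p$ solves a backward heat equation with locally bounded lower order coefficients. By unique continuation \cite{SS87}, such a solution vanishes in $(0,1)\times\Omega$ if it vanishes in $(0,1)\times\omega$. This is a contradiction.

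Since $\clK_R$ is invariant under forward time shifts, the claim holds on every unit interval. Applying Lemma~\ref{L:duality} on $(s+k,s+k+1)$, $k=0,1,\dots$, and using \eqref{esty}, we obtain \eqref{stab}.
\end{proof}

\section{Proof of Theorem~\ref{T:lower}}\label{S:lower}
Let $d=2$; the case $d=3$ is deduced at the end. In this section $C$ and the constants in $O(\cdot)$ depend only on $\Omega$, $\omega$, and the bcs. Constants which may depend on the actuators are written $C_\bfx$.

A function on $\R^2$ is called \emph{admissible} if it is odd (Dirichlet bcs) or even (Neumann bcs) across each line $x_i\in L_i\Z$, or $L_i$-periodic in $x_i$ (periodic bcs), for $i=1,2$. The same word is used for functions of one of the two variables. Smooth admissible functions on $\R^2$ satisfy the bcs. We set
\[
\varpi(x_1)\coloneqq\begin{cases}\sin(\pi x_1/L_1),&\text{for Dirichlet bcs},\\1,&\text{otherwise},\end{cases}
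\qquad\clD f\coloneqq\varpi\,\partial_1(f/\varpi)=\partial_1f-\frac{\varpi'}{\varpi}f.
\]
Note that $|\varpi'/\varpi|\le\dist(x_1,L_1\Z)^{-1}$. Therefore, for smooth $f$ satisfying the bcs,
\begin{equation}\label{Dbound}
\sup|\clD f|\le2\sup|\partial_1f|.
\end{equation}
If $f$ is smooth and admissible, then $\clD f$ is smooth. In the case of a box, $|\clD f|$ is even across the lines of reflection, and $\clD f=0$ for $x_1\in L_1\Z$.

\subsection{A mode which no actuator can reach}

\begin{lemma}\label{L:psi}
There are a smooth function $g(x_2)$ with $|g|\le C$, a number $\lambda\ge1$, and a smooth admissible function $\psi\ne0$ such that, with $\Delta_g\coloneqq\Delta+g\partial_2$,
\[
\Delta_g\psi=-\lambda\psi,\qquad\clD\psi=0,\qquad\psi(x^j)=0\quad(1\le j\le M).
\]
On a torus $g$ is periodic. On a box it is odd across, and vanishes near, the points of $L_2\Z$.
\end{lemma}

\begin{proof}
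The second coordinates of the points of $\bfx$ cut $[0,L_2]$ into intervals of lengths $l_i>0$. On the torus we first place the origin at one of these points. By Dirichlet's theorem on simultaneous approximation, there are arbitrarily large integers $n$ with $\dist(nl_i,2\pi\Z)\le l_i$ for all $i$. Let $\theta_i$ be a multiple of $2\pi$ nearest to $nl_i$. For Neumann bcs, add $\pi/2$ to the first and to the last $\theta_i$; the corresponding lengths are at least $\dist(\omega,\partial\Omega)$. In all cases $|nl_i-\theta_i|\le Cl_i$. So, for large $n$,
\[
nl_i=(1+\epsilon_i)\theta_i,\qquad|\epsilon_i|\le C/n.
\]

Fix a smooth $\frac\pi2$-periodic function $\chi$ with mean value $1$, vanishing near $\frac\pi2\Z$. Let $X(0)=-\pi/2$ for Neumann bcs and $X(0)=0$ otherwise, and solve
\[
X'=\frac n{1+\epsilon_i\chi(X)}\qquad\text{on the $i$th interval}.
\]
Separation of variables shows that $X$ increases by exactly $\theta_i$ on this interval, and that $X'=n$ near its endpoints. Hence $h\coloneqq\sin X$ extends to a smooth admissible function of $x_2$, which vanishes at the second coordinates of all actuators. The function
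\[
h''+n^2h=X''\cos X+(n^2-X'^2)\sin X
\]
is $O(n)$. It vanishes unless $X\in\operatorname{supp}\chi$, and there $|h'|\ge n/C$. Thus $g\coloneqq-(h''+n^2h)/h'$, extended by zero at the critical points of $h$, has the stated properties. We take $\psi\coloneqq\varpi(x_1)h(x_2)$ and $\lambda\coloneqq n^2-\varpi''/\varpi$.
\end{proof}

Adding any term $\beta\clD$ to $\Delta_g$ does not change its action on $\psi$. This freedom will be used to build the second adjoint solution.

\subsection{Approximate modes vanishing at one actuator}
Fix $z\in\omega$. For $i\in\{1,2\}$ and integers $k\ge1$, we choose smooth admissible functions
\[
F_{i,k}(x_i)=\sin(kx_i+\theta_{i,k}(x_i)),\qquad|\theta_{i,k}'|+|\theta_{i,k}''|\le C,
\]
such that
\[
F_{1,k}(z_1)=0,\qquad F_{1,k}'(z_1)=k,\qquad F_{2,k}(z_2)=1.
\]
For this it suffices to prescribe the phase modulo $2\pi$ at $z_i$ and at the endpoints of $[0,L_i]$. At the endpoints it is to be $\pi/2$ for Neumann bcs and $0$ otherwise. On the torus we use the period interval centered at $z_i$. This determines three values of $\theta_{i,k}$ in $[0,2\pi)$, which we interpolate by a function that is constant near the three points. The reflected or periodic extension has the same form on $\R$.

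Now put
\[
E_k(x)\coloneqq\begin{cases}F_{1,k}(x_1)F_{2,2k}(x_2),&k\text{ even},\\F_{1,2k}(x_1)F_{2,k}(x_2),&k\text{ odd}.\end{cases}
\]
Take a smooth $\zeta\ge0$, supported in $(-1,1)$, with $\sum_{k\in\Z}\zeta(\cdot-k)=1$. For real $r\ge2$ set $E_r\coloneqq\sum_k\zeta(r-k)E_k$. At most two consecutive terms are present, and direct computation gives
\begin{gather}
|\Delta_gE_r+5r^2E_r|\le Cr,\qquad|\partial_rE_r|\le C,\qquad|\nabla^jE_r|\le Cr^j\quad(0\le j\le2),\label{quasi}\\
E_r(z)=0,\qquad\clD E_r(z)\ge r-1.\label{atz}
\end{gather}
Alternating the two wave vectors prevents consecutive terms from cancelling, in the following sense.

\begin{lemma}\label{L:thin}
For every $\vartheta>0$ there is $\eta\in(0,\frac12)$, independent of $z\in\omega$, such that for all $r\ge\eta^{-1}$ and all discs $B\subset\R^2$ of radius $2/r$,
\[
\bigl|\{x\in B\mid|\clD E_r(x)|\le2\eta r\}\bigr|\le\vartheta r^{-2}.
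\]
\end{lemma}

\begin{proof}
Suppose this fails along a sequence with $\eta\to0$, hence $r\to\infty$. Let $\overline x$ be the center of the disc and write $x=\overline x+X/r$. Along a subsequence, $E_r$ converges in $\mathcal C^1(\{|X|\le2\})$ to
\[
E(X)=\varsigma\sin(X_1+\theta_1)\sin(2X_2+\theta_2)+(1-\varsigma)\sin(2X_1+\theta_3)\sin(X_2+\theta_4),
\]
for some constants $\theta_i$ and $\varsigma\in[0,1]$. Along a further subsequence, $r^{-1}\varpi'/\varpi$ converges almost everywhere, either to $0$ or to $(X_1-X_*)^{-1}$ for some $X_*\in\R$. So $r^{-1}\clD E_r$ converges almost everywhere. By Fatou's lemma its limit vanishes on a set of measure at least $\vartheta$.

Consequently, one of the analytic functions $\partial_1E$ and $(X_1-X_*)\partial_1E-E$ vanishes identically. In both cases $\partial_1^2E=0$, which is false.
\end{proof}

\subsection{Damping outside a thin set}
Let $B_r$ be the disc of radius $r$ centered at the origin.

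\begin{lemma}\label{L:damp}
There are absolute constants $K,\vartheta>0$ with the following property. Let $v$ be a smooth solution of
\[
\partial_sv=\Delta v+\widetilde g\,\partial_2v-\fka v\qquad\text{in }[0,1]\times B_1,
\]
where $|v|\le1$, $|\widetilde g|\le1$, and $\fka\ge0$. If $|\{x\in B_1\mid\fka(s,x)<K\}|\le\vartheta$ for each $s$, then $|v(1,0)|\le\ex^{-7}$.
\end{lemma}

\begin{proof}
Test the equation with $\xi^2v$, where $\xi\in\mathcal C_c^\infty(B_1)$ equals $1$ on $B_{1/2}$. After absorbing the first order terms, we find that $\iint\fka\xi^2v^2$ is bounded by an absolute constant $C_1$. Hence
\[
\int_0^1\!\int_{B_{1/2}}v^2\le C_1K^{-1}+\vartheta.
\]
The positive and negative parts of $v$ are subsolutions for $\partial_s-\Delta-\widetilde g\partial_2$. By the local maximum principle \cite[Ch.~VI]{Lie96}, $v(1,0)^2$ is at most an absolute constant times this integral. It remains to take $K$ large and $\vartheta$ small.
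\end{proof}

\subsection{Connecting a slow mode to the unreachable one}
In the next result the variable $s$ plays the role of reversed time. The constants $\Lambda$ and $C$ do not depend on $\bfx$, however large $\lambda$ may be.

\begin{proposition}\label{P:connect}
There is $\Lambda=\Lambda(\Omega,\omega)>0$ such that, for each $z\in\bfx$, there are smooth functions $\beta,\phi$ on $\R\times\overline\Omega$ with the following properties.
\begin{enumerate}
\item[(i)] $|\beta|\le C$, and every derivative of $\beta$ is bounded. On a box, $\beta$ vanishes in a neighborhood of the sides $x_1\in\{0,L_1\}$ which does not depend on $s$.
\item[(ii)] $\phi$ satisfies the bcs, $\partial_s\phi=\Delta_g\phi+\beta\clD\phi$, and $\phi(s,z)=0$ for all $s\in\R$.
\item[(iii)] $|\phi(s)|_V\le C_\bfx\ex^{-\Lambda s}$ for $s\le0$, and $|\phi(s)-\ex^{-\lambda s}\psi|_V\le C_\bfx\ex^{-2\lambda s}$ for $s\ge0$.
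\end{enumerate}
\end{proposition}

\begin{proof}
Take $K,\vartheta$ from Lemma~\ref{L:damp}, and then $\eta$ from Lemma~\ref{L:thin}. Let $k_0$ be larger than $20$, than $\eta^{-1}$, and than the bound for $|g|$ in Lemma~\ref{L:psi}. It will be fixed in Step~4, and the constants $C$ do not depend on it. Choose $k_1>k_0$ with $5k_1^2\ge2\lambda$, and a smooth function $\kappa(s)$ with
\[
\kappa=k_0\ \text{ for }s\le0,\qquad0\le\dot\kappa\le1,\qquad\kappa=k_1\ \text{ for large }s.
\]

\emph{Step 1: an approximate solution.} Set
\[
w^0(s,x)\coloneqq E_{\kappa(s)}(x),\qquad Z(s)\coloneqq\exp\Bigl(-5\int_0^s\kappa^2\Bigr),\qquad P\coloneqq\partial_s-\Delta_g-5\kappa^2.
\]
Then $(\partial_s-\Delta_g)(Zw)=ZPw$ for every $w$, and $|Pw^0|\le C\kappa$ by \eqref{quasi}. Let $\iota(s)$ be smooth, equal to $0$ for $s\le0$ and to $1$ for $s\ge1$. Choose $\epsilon>0$ so small that
\[
f_0\coloneqq\epsilon\,\iota'Z^{-1}\ex^{-\lambda s}\psi
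\]
satisfies $|f_0|\le1$. Then $f\coloneqq Pw^0+f_0$ is admissible and $|f|\le C\kappa$.

\emph{Step 2: moving the error to where $\clD w^0$ is large.} Let $\Theta\colon\R\to[0,1]$ be smooth and even, equal to $0$ on $[-1,1]$ and to $1$ outside $(-2,2)$. Define
\[
\fka\coloneqq K\kappa^2\,\Theta\Bigl(\frac{\clD w^0}{\eta\kappa}\Bigr).
\]
Let $\mathcal U(s,s')$ be the evolution operator of $Pv+\fka v=0$ on bounded continuous functions, with the supremum norm. By the symmetries of $g$ and $\fka$, it preserves admissibility.

Consider a time step $[s',s'+\kappa(s')^{-2}]$. On it $\kappa(s')\le\kappa\le2\kappa(s')$ and $\int5\kappa^2\le6$. Remove the term $5\kappa^2$ by an integrating factor, and rescale space and time by $\kappa(s')$ and $\kappa(s')^2$ around an arbitrary point. The maximum principle and Lemma~\ref{L:thin} show that Lemma~\ref{L:damp} applies. Hence the norm of $\mathcal U$ is at most $\ex^6\ex^{-7}=\ex^{-1}$ over the step, and at most $\ex^6$ over a part of it. By iteration,
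\[
\|\mathcal U(s,s')\|\le\ex^7\exp\Bigl(-\tfrac56\int_{s'}^s\kappa^2\Bigr),\qquad\text{and so}\qquad\int_{-\infty}^s\|\mathcal U(s,s')\|\,\rmd s'\le C\kappa(s)^{-2}.
\]
For the last inequality, split the integral at $s-1$, and use $\kappa\ge\kappa(s)/2$ on $[s-1,s]$ and $\kappa\ge1$ elsewhere.

Thus $v(s)\coloneqq-\int_{-\infty}^s\mathcal U(s,s')f(s')\,\rmd s'$ is an admissible solution of
\begin{equation}\label{v}
Pv=-f-\fka v,\qquad\text{with}\qquad|v|\le C\kappa^{-1},\quad|\nabla v|\le C.
\end{equation}
The first bound uses that $\kappa$ is nondecreasing. The second is the interior gradient estimate on cylinders of radius $1/\kappa$, since $(\partial_s-\Delta_g)v=O(\kappa)$. All derivatives of $f$ and of the coefficients are bounded on $\R\times\R^2$, by constants depending on $\bfx$. By interior regularity, the same holds for $v$.

\emph{Step 3: restoring the zero at $z$.} By \eqref{quasi} and \eqref{atz}, there is $r_0=r_0(\Omega,\omega)>0$ such that the closed disc $|x-z|\le r_0/\kappa$ is embedded in $\Omega$ and $\clD w^0\ge\kappa/2$ on it. Fix $\xi_0\in\mathcal C_c^\infty(B_1)$ with $\xi_0(0)=1$. On $\R\times\overline\Omega$ define
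\[
\xi\coloneqq\xi_0\bigl(\kappa(s)(x-z)/r_0\bigr),\qquad w\coloneqq w^0+(1-\xi)v.
\]
Then $w$ satisfies the bcs and $w(s,z)=0$. By \eqref{v},
\begin{equation}\label{Pw}
Pw+f_0=F,\qquad F\coloneqq-\fka v-P(\xi v).
\end{equation}
Since $P(\xi v)=\xi Pv+v(\partial_s-\Delta_g)\xi-2\nabla\xi\cdot\nabla v$, we have $|F|\le C\kappa$. Moreover, by the choice of $\fka$ and $\xi$,
\begin{equation}\label{suppF}
F=0\qquad\text{wherever }|\clD w^0|<\eta\kappa.
\end{equation}

\emph{Step 4: the coefficient.} By \eqref{Dbound} and \eqref{v}, $|\clD w-\clD w^0|\le C$. We now fix $k_0=k_0(\Omega,\omega)$ so large that this constant is at most $\eta k_0/4$. Then $|\clD w|\ge\eta\kappa/4$ on the open set $\{|\clD w^0|>\eta\kappa/2\}$. Put $\beta\coloneqq F/\clD w$ on this set, and $\beta\coloneqq0$ elsewhere.

By \eqref{suppF}, $\beta$ is smooth with bounded derivatives, $F=\beta\clD w$ everywhere, and $|\beta|\le C/\eta$. On a box, $\clD w^0$ vanishes on the sides $x_1\in\{0,L_1\}$ and has a bounded gradient, so $\beta$ vanishes near them. This proves (i).

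Finally, let
\[
\phi\coloneqq\epsilon^{-1}Zw+\iota\,\ex^{-\lambda s}\psi.
\]
Both terms vanish at $z$. By \eqref{Pw} and Lemma~\ref{L:psi},
\[
(\partial_s-\Delta_g)\phi=\epsilon^{-1}Z(Pw+f_0)=\epsilon^{-1}Z\beta\clD w=\beta\clD\phi,
\]
which proves (ii). The norms $|w(s)|_V$ are bounded. We have $Z=\ex^{-5k_0^2s}$ for $s\le0$, and $Z\le C_\bfx\ex^{-5k_1^2s}$ for $s\ge0$. Hence (iii) holds with $\Lambda\coloneqq5k_0^2$.
\end{proof}

\subsection{Proofs of Theorem~\ref{T:lower} and Corollary~\ref{C:sharp}}
Let $(\beta_j,\phi_j)$ be given by Proposition~\ref{P:connect} for $z=x^j$. For integers $n\ge0$ set
\[
\tau_n\coloneqq(8\lambda)^n,\qquad J_n\coloneqq[\tau_n,\tau_{n+1}),
\]
and let $j(n)\in\{1,\dots,M\}$ be congruent to $n$ modulo $M$. Define $\beta(t,x)\coloneqq\beta_{j(n)}(2\tau_n-t,x)$ for $t\in J_n$, and $\beta\coloneqq0$ for $t<1$. The coefficients of the example are
\[
b\coloneqq(\beta,g),\qquad a\coloneqq\nabla\cdot b+\beta\,\frac{\varpi'}{\varpi}-\Lambda-1.
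\]
By Lemma~\ref{L:psi} and Proposition~\ref{P:connect}(i), they satisfy \eqref{ab}, and they satisfy \eqref{class} with $R=R(\Omega,\omega)$. The adjoint equation \eqref{adjc} becomes
\[
-\tfrac{\partial}{\partial t}p=\Delta_gp+\beta\clD p+(\Lambda+1)p.
\]
It has the solutions
\[
p_\infty(t)\coloneqq\ex^{(\lambda-\Lambda-1)t}\psi\quad(t\ge0),\qquad
p_n(t)\coloneqq\ex^{2\lambda\tau_n-(\Lambda+1)t}\phi_{j(n)}(2\tau_n-t)\quad(t\in\overline{J_n}).
\]
The first vanishes on $\bfx$ and the second vanishes at $x^{j(n)}$. Proposition~\ref{P:connect}(iii) gives
\begin{equation}\label{ends}
|p_n(\tau_n)-p_\infty(\tau_n)|_V\le C_\bfx\ex^{-\tau_n},\qquad
|p_n(\tau_{n+1})|_V\le C_\bfx\ex^{2\lambda\tau_n-\tau_{n+1}}=C_\bfx\ex^{-\frac34\tau_{n+1}}.
\end{equation}

Let now $y_0$, $u$, $c$, and $y$ be as in Theorem~\ref{T:lower}. By \eqref{dual}, $\langle y(t),p_\infty(t)\rangle=\langle y_0,\psi\rangle$ for all $t$, whatever the control. Since $\ex^{-t/2}|y(t)|_{V'}$ is bounded, \eqref{ends} implies
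\[
\langle y(\tau_n),p_n(\tau_n)\rangle\to\langle y_0,\psi\rangle\ne0,\qquad\langle y(\tau_{n+1}),p_n(\tau_{n+1})\rangle\to0.
\]
If $c=x^{j(n)}$ throughout $J_n$, then these two pairings are equal, again by \eqref{dual}. So this happens for only finitely many $n$. It follows that, from some time on, $c$ is not constant on any $M$ consecutive intervals $J_n$. With $Q\coloneqq(8\lambda)^{M+1}$, each interval $[t,Qt]$ with $t\ge1$ contains $M$ consecutive $J_n$. This proves Theorem~\ref{T:lower} for $d=2$.

For $d=3$, apply the construction to the projections of $\bfx$ and $\omega$ onto the first two coordinates. Let $\varpi_3(x_3)\coloneqq\sin(\pi x_3/L_3)$ for Dirichlet bcs and $\varpi_3\coloneqq1$ otherwise. Take $b=(\beta,g,0)$, add the constant $\varpi_3''/\varpi_3$ to $a$, and multiply $\psi$, $p_\infty$, and $p_n$ by $\varpi_3$. The resulting functions solve \eqref{adjc} and vanish at the required actuators, so the argument is unchanged.\qed

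Corollary~\ref{C:sharp} follows by combining Lemma~\ref{L:sets} with Theorems~\ref{T:upper} and~\ref{T:lower}.\qed

\section{Final comments}\label{S:final}
Rapid cycling is not needed for the switching stabilizability result of \cite{AKR24}: the same actuators achieve \eqref{goal} with switching times growing geometrically. On two- and three-dimensional tori, and on boxes with the actuators in a fixed interior region, no finite set of actuators allows a smaller order of switching for all equations in $\clK_R$. Thus a stabilizable nonautonomous equation can force the control to keep switching forever, though only rarely.

Three questions are left open. First, the lower bound uses the product structure of the domain and two space variables. It does not cover \emph{general polygonal domains} or $d=1$. Second, the ratio $q$ in Theorem~\ref{T:upper} does not depend on $\bfx$, whereas $Q$ in Theorem~\ref{T:lower} does. We do not know whether the \emph{constant} in front of $\log t$ can be made arbitrarily small by adding actuators. Third, the control in Theorem~\ref{T:abstract} uses at time $t$ the coefficients up to time $(1+\varepsilon)t$. The least number of switches under a \emph{bounded prediction horizon}, as in the receding horizon scheme of \cite[Sect.~5]{AKR24}, is not determined here.

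\begin{thebibliography}{99}

\bibitem{APS11} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{Advances in Neural Information Processing Systems}, 24, 2011.

\bibitem{AKR21} B.~Azmi, K.~Kunisch, and S.~S. Rodrigues. Stabilization of nonautonomous parabolic equations by a single moving actuator. \emph{Discrete Contin. Dyn. Syst.}, 41, 2021. arXiv:2011.13546.

\bibitem{AKR24} B.~Azmi, K.~Kunisch, and S.~S. Rodrigues. Stabilizability of parabolic equations by switching controls based on point actuators. arXiv:2406.07997, 2024.

\bibitem{BJT} L.~Ballotta, G.~Joseph, and I.~R. Thete. Pointwise-sparse actuator scheduling for linear systems with controllability guarantee. arXiv:2407.12125, 2024.

\bibitem{CES21} F.~W. Chaves-Silva, S.~Ervedoza, and D.~A. Souza. Switching controls for analytic semigroups and applications to parabolic systems. \emph{SIAM J. Control Optim.}, 59, 2021. arXiv:2008.01821.

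\bibitem{KRW24} K.~Kunisch, S.~S. Rodrigues, and D.~Walter. Stabilizability for nonautonomous linear parabolic equations with actuators as distributions. \emph{ESAIM Control Optim. Calc. Var.}, 30, 2024. arXiv:2308.08932.

\bibitem{Lie96} G.~M. Lieberman. \emph{Second Order Parabolic Differential Equations}. World Scientific, 1996.

\bibitem{LMNN} A.~Logunov, E.~Malinnikova, N.~Nadirashvili, and F.~Nazarov. The Landis conjecture on exponential decay. \emph{Invent. Math.}, 2025.

\bibitem{Mes92} V.~Z. Meshkov. On the possible rate of decay at infinity of solutions of second order partial differential equations. \emph{Math. USSR-Sb.}, 72:343--361, 1992.

\bibitem{Per30} O.~Perron. Die Stabilit\"atsfrage bei Differentialgleichungen. \emph{Math. Z.}, 32:703--728, 1930.

\bibitem{Row25} K.~Rowan. Superexponential dissipation enhancement on $\mathbb T^d$. arXiv:2509.02081, 2025.

\bibitem{SS87} J.-C. Saut and B.~Scheurer. Unique continuation for some evolution equations. \emph{J. Differential Equations}, 66:118--139, 1987.

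\bibitem{SOJ} M.~Siami, A.~Olshevsky, and A.~Jadbabaie. Deterministic and randomized actuator scheduling with guaranteed performance bounds. arXiv:1805.00606, 2018.

\bibitem{Tem97} R.~Temam. \emph{Infinite-Dimensional Dynamical Systems in Mechanics and Physics}. Springer, 2nd edition, 1997.

\bibitem{TWX20} E.~Tr\'elat, G.~Wang, and Y.~Xu. Characterization by observability inequalities of controllability and stabilization properties. \emph{Pure Appl. Anal.}, 2:93--122, 2020.

\bibitem{Zua11} E.~Zuazua. Switching control. \emph{J. Eur. Math. Soc.}, 13:85--117, 2011.

\end{thebibliography}

\end{document}
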